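# Timely Multi-Process Estimation with Erasures: A Short Proof of Threshold Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the tracking of $K$ independent Ornstein-Uhlenbeck processes by one sensor, with exponential service times, erasures with feedback, Maximum-Age-First scheduling, and a limit on the sampling frequency. Banawan, Arafa and Seddik showed that a threshold policy minimizes their typical-epoch expression for the average sum mean square error (MSE) among stationary deterministic waiting policies. They also determined the threshold and the minimum. We give a short, self-contained proof of their theorem for all parameter values. One pointwise inequality shows that every solution of their scalar equation is the minimum, whether or not the sampling constraint binds, and the intermediate value theorem supplies a solution. The inequality also shows that the optimal policy is unique. As in the original work, the objective treats the age at the start of an epoch as independent of the epoch's length. We show that this convention cannot be dropped in general.

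## I. Introduction

We consider the question of how long a sensor that tracks several random processes should idle between rounds of samples. When sampling times do not depend on the signal, the mean square error (MSE) of an Ornstein-Uhlenbeck (OU) process grows with the *age of information* (AoI), that is, the age of the newest sample at the receiver [3]. The question is therefore one of minimizing an age penalty.

Threshold policies solve many problems of this kind. Reference [4] shows that idling can reduce the average AoI, and derives a threshold policy from infinite-dimensional KKT conditions. Reference [5] treats general monotone penalties for one source under a rate constraint, using an extension of Dinkelbach's method [6] and a strong duality argument. The works in [3], [7] study a single OU process, and [8] allows unreliable transmissions. For several sources, [9] studies sampling together with Maximum-Age-First (MAF) scheduling.

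The work closest to ours is that of Banawan, Arafa and Seddik [1], whose Theorem 1 is the result we reprove. Their proof is sketched in [1] and detailed in [2]. It first replaces the fractional objective by a family of auxiliary problems. Each is then solved through a Lagrangian, with a scalar multiplier for the sampling constraint and a multiplier function for nonnegativity. Complementary slackness eliminates the multipliers, and Dinkelbach's theorem identifies the optimal value as the unique root of a scalar equation.

In this paper, we start from that equation and compare the policy given by any root directly with an arbitrary feasible policy. The comparison is the single line (11). It gives optimality, uniqueness of the root and uniqueness of the policy, and it covers the binding and nonbinding regimes together. Two sign checks then show that a root exists. No auxiliary optimization problem is solved, and no functional derivative, multiplier theorem or result from fractional programming is needed. We also deduce that the threshold increases strictly with the erasure probability and, for identical processes, with $K$. Both trends appear in the numerical results of [1].

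The ingredients are classical. Subtracting a multiple of the denominator from the numerator is the idea behind [6]. Stopping when the marginal cost reaches the optimal average cost is familiar from replacement theory [10], [11]. Our pointwise inequality is the supporting-line inequality behind water-filling and the bathtub principle [12, Theorem 1.14]. Our contribution is the direct verification assembled from them.

The theorem concerns the typical-epoch objective evaluated in [1], [2], which we write out in Section III. Remark 2 shows that this objective can differ from the time average along the physical timeline, and that the theorem can fail for the latter.

## II. System Model

We use the model of [1]. There are $K\ge1$ independent stationary OU processes, the $k$th with parameters $\theta_k,\sigma_k>0$ and variance $\sigma_k^2/2\theta_k$. Sampling is signal-independent. When the AoI of process $k$ is $a$, its minimum MSE is

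$$
\mathrm{mse}_k(a)=\frac{\sigma_k^2}{2\theta_k}\left(1-e^{-2\theta_k a}\right). \tag{1}
$$

Each sample needs an $\exp(\mu)$ service time, with $\mu>0$, and is then erased with probability $\epsilon\in[0,1)$. Service times and erasures are mutually independent, and the sensor learns each outcome at once. Under MAF scheduling, the sensor visits the processes cyclically, taking fresh samples of each until one is delivered. One such cycle is an *epoch*. The total sampling frequency may not exceed $f_{\max}>0$.

Let $N$ be the number of samples in an epoch and $\tilde Y$ their total service time. Since $N$ counts the trials needed for $K$ successes,

$$
q_\rho\triangleq\mathbb P(N=\rho)=\binom{\rho-1}{K-1}\epsilon^{\rho-K}(1-\epsilon)^K\quad(\rho\ge K),
\qquad
m\triangleq\mathbb E[\tilde Y]=\frac{K}{\mu(1-\epsilon)}. \tag{2}
$$

## III. Stationary Policies: The Typical-Epoch Problem

A *stationary deterministic waiting policy* is a measurable function $w:[0,\infty)\to[0,\infty)$ with $\mathbb E[w(\tilde Y)]<\infty$. It assigns an idle time to a total service time. The typical epoch has length

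$$
\Gamma=\tilde Y+w(\tilde Y),
$$

and each process enters it with an age $Y\sim\exp(\mu)$ that is independent of $\tilde Y$. This is the convention under which the objective is evaluated in [1, Eqs. (25), (33)] and in [2, proof of Theorem 1]. Problem (22) of [1] then reads

$$
\begin{aligned}
\min_{w(\cdot)\ge0}\quad & J(w)\triangleq\frac{\sum_{k=1}^K\mathbb E\left[\int_0^{\Gamma}\mathrm{mse}_k(Y+t)\,dt\right]}{\mathbb E[\Gamma]}\\
\text{s.t.}\quad & \mathbb E[w(\tilde Y)]\ge c\triangleq\frac1{1-\epsilon}\left[\frac K{f_{\max}}-\frac K\mu\right]^+ .
\end{aligned}\tag{3}
$$

Here $[x]^+=\max\{x,0\}$. Taking the positive part does not change the constraint, because $w\ge0$. The theorem of [1] is a statement about (3), so we do not need the lemma by which [1] arrives at this problem.

For $\tau\ge0$, the *threshold policy* $w_\tau(z)=[\tau-z]^+$ has epoch length $\Gamma_\tau=\max\{\tilde Y,\tau\}$. The solution of (3) is expressed through three functions from [1]:

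$$
G(t)=\sum_{k=1}^K\frac{\sigma_k^2}{2\theta_k}\left(1-\frac{\mu}{2\theta_k+\mu}\,e^{-2\theta_kt}\right), \tag{4}
$$

$$
H(\tau)=\sum_{\rho=K}^\infty q_\rho\left[\tau\,\gamma(\mu\tau,\rho)-\frac\rho\mu\,\gamma(\mu\tau,\rho+1)\right], \tag{5}
$$

$$
F_k(\tau)=\sum_{\rho=K}^\infty q_\rho\left[e^{-2\theta_k\tau}\gamma(\mu\tau,\rho)+\Big(\frac{\mu}{2\theta_k+\mu}\Big)^{\rho}\big(1-\gamma((2\theta_k+\mu)\tau,\rho)\big)\right], \tag{6}
$$

where $\gamma(x,\rho)=\frac1{(\rho-1)!}\int_0^x t^{\rho-1}e^{-t}\,dt$. The following routine computation identifies them.

**Lemma 1.** *For every policy $w$ and every $\tau\ge0$,*

$$
J(w)=\frac{\mathbb E\left[\int_0^\Gamma G(t)\,dt\right]}{\mathbb E[\Gamma]},\qquad
H(\tau)=\mathbb E[w_\tau(\tilde Y)],\qquad
F_k(\tau)=\mathbb E\left[e^{-2\theta_k\Gamma_\tau}\right]. \tag{7}
$$

**Proof:** For the first identity, average over $Y$ in (3), using its independence of $\Gamma$ and $\mathbb E[e^{-2\theta_kY}]=\mu/(2\theta_k+\mu)$.

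Given $N=\rho$, the variable $\tilde Y$ has the Erlang density $\varphi_{\rho,\mu}(z)=\mu^\rho z^{\rho-1}e^{-\mu z}/(\rho-1)!$. Its integral over $[0,\tau]$ is $\gamma(\mu\tau,\rho)$, and

$$
z\,\varphi_{\rho,\mu}(z)=\frac\rho\mu\,\varphi_{\rho+1,\mu}(z),\qquad
e^{-2\theta_kz}\varphi_{\rho,\mu}(z)=\Big(\frac\mu{2\theta_k+\mu}\Big)^\rho\varphi_{\rho,2\theta_k+\mu}(z).
$$

Splitting at $z=\tau$ shows that the conditional means of $[\tau-\tilde Y]^+$ and $e^{-2\theta_k\Gamma_\tau}$ are the brackets in (5) and (6). Now average over $N$. ∎

Put $A=\sum_k\sigma_k^2/2\theta_k$. By (4), $G$ is a continuous, strictly increasing bijection from $\mathbb R$ onto $(-\infty,A)$, and it is positive on $[0,\infty)$. By (7), $H(\tau)=\int_0^\tau\mathbb P(\tilde Y\le t)\,dt$. Since $\tilde Y$ has a positive density on $(0,\infty)$, $H$ is a continuous, strictly increasing bijection of $[0,\infty)$. Thus $G^{-1}$ and $H^{-1}$ are well defined and continuous.

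## IV. Optimal Threshold and Minimum Sum MSE

We now state and prove [1, Theorem 1], adding the uniqueness of the optimal policy.

**Theorem 1.** *For $\beta<A$, let $\tau(\beta)=\max\{G^{-1}(\beta),H^{-1}(c)\}$ and*

$$
p(\beta)=\sum_{k=1}^K\frac{\sigma_k^2}{2\theta_k}\left(H(\tau(\beta))+m-\frac1{2\theta_k}\cdot\frac{\mu}{2\theta_k+\mu}\big(1-F_k(\tau(\beta))\big)\right)-\beta\big(H(\tau(\beta))+m\big). \tag{8}
$$

*The equation $p(\beta)=0$ has exactly one solution $\beta^*$, and $\beta^*$ is the minimum of problem (3). The minimum is attained by*

$$
w^*(z)=[\tau^*-z]^+,\qquad
\tau^*=\max\left\{G^{-1}(\beta^*),\;H^{-1}\!\left(\frac1{1-\epsilon}\left[\frac K{f_{\max}}-\frac K\mu\right]^+\right)\right\}.
$$

*Every optimal policy equals $w^*$ almost everywhere.*

**Proof:** Integrating (4), and using (7) and $\mathbb E[\Gamma_\tau]=H(\tau)+m$, we rewrite (8) as

$$
p(\beta)=\mathbb E\left[\int_0^{\Gamma_{\tau(\beta)}}\big(G(t)-\beta\big)\,dt\right]. \tag{9}
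$$

*Every root is the minimum.* Let $p(\beta)=0$ and write $\tau=\tau(\beta)$. The policy $w_\tau$ is feasible because $H(\tau)\ge c$, and $J(w_\tau)=\beta$ by (9). Let $w$ be any feasible policy, with epoch length $\Gamma\ge\tilde Y$. For every realization,

$$
\int_{\Gamma_\tau}^{\Gamma}G(t)\,dt\;\ge\;G(\tau)\,(\Gamma-\Gamma_\tau), \tag{10}
$$

with equality only if $\Gamma=\Gamma_\tau$. Indeed, if $\Gamma>\Gamma_\tau$, then $G>G(\tau)$ between the limits. If $\Gamma<\Gamma_\tau$, then $\Gamma\ge\tilde Y$ forces $\Gamma_\tau=\tau$, so the integral runs backwards over an interval on which $G<G(\tau)$.

Subtracting $p(\beta)=0$ and applying (10) gives

$$
\big(J(w)-\beta\big)\,\mathbb E[\Gamma]
=\mathbb E\left[\int_{\Gamma_\tau}^{\Gamma}\big(G(t)-\beta\big)dt\right]
\ge\big(G(\tau)-\beta\big)\big(\mathbb E[w(\tilde Y)]-H(\tau)\big)\ge0. \tag{11}
$$

For the last step, either $\tau=G^{-1}(\beta)$ and the first factor is zero, or $\tau=H^{-1}(c)>G^{-1}(\beta)$ and both factors are nonnegative. All expectations are finite, since $0<G<A$ on $[0,\infty)$.

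Hence $w_\tau$ is optimal and $\beta$ is the minimum of (3). In particular, $p$ has at most one root. If $w$ is also optimal, then (10) is an equality almost surely, so $w=w_\tau$ almost everywhere.

*A root exists.* By (9), $p$ is continuous, since $\tau(\beta)$ is continuous, $\Gamma_\tau$ is $1$-Lipschitz in $\tau$, and $G$ is bounded on $[0,\infty)$. Also $p(0)>0$, since $G>0$ there. Let $\tau_0=H^{-1}(c)$ and $\beta_0=J(w_{\tau_0})\in(0,A)$. At $\beta=\beta_0$, the part of the integral in (9) up to $\Gamma_{\tau_0}$ has mean zero. Therefore

$$
p(\beta_0)=\mathbb E\left[\int_{\Gamma_{\tau_0}}^{\max\{\Gamma_{\tau_0},\,G^{-1}(\beta_0)\}}\big(G(t)-\beta_0\big)\,dt\right]\le0,
$$

because $G(t)\le\beta_0$ for $t\le G^{-1}(\beta_0)$. By the intermediate value theorem, $p$ has a root in $(0,\beta_0]$. ∎

Inequality (10) explains the threshold. Relative to $w_\tau$, another policy can only add time that costs more than $G(\tau)$ per unit, or remove time that costs less. Note also that $\tau^*>0$, since $G(\tau^*)\ge\beta^*=J(w^*)>G(0)$.

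**Remark 1.** The factor $G(\tau^*)-\beta^*$ in (11) plays the role of the sampling constraint's multiplier in [1], [2], [5]. Here its sign, and the fact that it vanishes when the constraint is slack, are read off from the maximum that defines $\tau^*$.

**Remark 2 (The typical-epoch convention).** This remark is not part of the proof. On the physical timeline, the wait and the initial age both depend on the *previous* epoch, while the service times that follow are new. We show that the policy of Theorem 1 need not minimize the resulting time average.

Take $K=1$ and $\lambda=2\theta_1$. Let $Z$ be the previous epoch's total service time, $Y$ its last service time, and $Z'$ an independent copy of $Z$. Integrating $\mathrm{mse}_1(Y+t)$ over $0\le t\le w(Z)+Z'$ gives the mean epoch cost

$$
A\left(\mathbb E[w(Z)]+m-\frac{\mathbb E[e^{-\lambda Y}]}{\lambda}+\frac{\mathbb E[e^{-\lambda Z'}]}{\lambda}\,Q(w)\right),
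\qquad Q(w)=\mathbb E\left[h(Z)\,e^{-\lambda(Z+w(Z))}\right],
$$

where $h(Z)=\mathbb E[e^{\lambda(Z-Y)}\mid Z]$. If $\epsilon=0$, then $h=1$ and this is the numerator in (3).

If $\epsilon>0$, an erasure has positive conditional probability given $Z$, so $1<h(z)\le e^{\lambda z}$ for almost every $z>0$. Thus $h$ is not almost everywhere constant on any interval $(0,\delta)$. Fix $\tau>0$ and put

$$
u(z)=\big(h(z)-\mathbb E[h(Z)\mid Z<\tau/2]\big)\,\mathbf 1\{z<\tau/2\}.
$$

This function is bounded and has mean zero. For small $s>0$, the policy $w_\tau+su$ is therefore nonnegative and has the same mean wait as $w_\tau$. However,

$$
\frac{d}{ds}Q(w_\tau+su)\Big|_{s=0}=-\lambda e^{-\lambda\tau}\,\mathbb E[u(Z)^2]<0 .
$$

So no $w_\tau$ with $\tau>0$ is optimal on the physical timeline in this case. Theorem 1, here and in [1], must accordingly be read as a statement about (3).

## V. Dependence on the System Parameters

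The thresholds plotted in [1, Figs. 2 and 3] increase with $\epsilon$ and with $K$. Both trends hold in general for problem (3).

**Corollary 1.** *With the other parameters fixed, $\tau^*$ is strictly increasing in $\epsilon$. If all processes share the same fixed parameters $(\theta,\sigma)$, it is also strictly increasing in $K$.*

**Proof:** Define

$$
\begin{aligned}
R(\tau)&=\mathbb E\left[\int_0^{\Gamma_\tau}\big(G(\tau)-G(t)\big)dt\right]\\
&=\int_0^\infty[G(\tau)-G(t)]^+dt-\int_0^\infty[G(t)-G(\tau)]^+\,\mathbb P(\tilde Y>t)\,dt .
\end{aligned}
$$

The function $M(\tau)=\min\{R(\tau)/K,\;H(\tau)-c\}$ is nondecreasing. Since $R(\tau^*)=(G(\tau^*)-\beta^*)\,\mathbb E[\Gamma_{\tau^*}]$, the formula for $\tau^*$ gives $M(\tau^*)=0$.

Thinning a Poisson process of rate $\mu$ shows that $\tilde Y$ is Erlang with shape $K$ and rate $\mu(1-\epsilon)$. Either change in the statement therefore strictly increases $\mathbb P(\tilde Y>t)$ for every $t>0$. It also leaves $G/K$ unchanged and does not decrease $c$. Hence it strictly lowers $M(\tau)$ for every $\tau>0$. The new $M$ is negative at the old threshold, so the new threshold is larger. ∎
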